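# Can Oblivious Transfer Be Extracted from Differentially-Private Protocols Without Extra Messages?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiently accurate two-party differentially private protocols for XOR imply oblivious transfer (OT), by results of Goyal et al. [ICALP 2016] and Haitner et al. [TCC 2019]. Both reductions keep interacting after the private protocol has ended. We give reductions that preserve the number of messages.

Consider a semi-honest, $r$-message, computationally $\epsilon$-differentially private protocol whose parties agree on the output. Let $k$ be the security parameter, let $\tau=\tanh(\epsilon/2)$, and let $\gamma>0$ be any constant.

- *If the protocol computes XOR with accuracy $(1+\rho)/2$, where $\rho\ge 1/\mathrm{poly}(k)$, it implies $r$-message OT when $\rho\ge(1+\gamma)\tau^{3/2}$, and $(r+1)$-message OT when $\rho\ge(1+\gamma)\tau^2$.* A trusted curator achieves $\rho=\tau$, and randomized response achieves $\rho=\tau^2$.
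- *For every Boolean function that depends on both parties' inputs, accuracy sufficiently close to the curator's implies $r$-message OT,* provided $1/\mathrm{poly}(k)\le\epsilon\le O(\log k)$.
- *For constant $\epsilon$, beating the information-theoretic accuracy for XOR or AND by $\gamma$ implies a non-uniform $r$-message OT that is correct and secure for infinitely many $k$.*

We also exhibit an idealized model in which $r$ cannot be lowered to $r-1$.

**Keywords and phrases** Oblivious Transfer, Two-Party Differential Privacy, Round Complexity, Leaky Channels

## 1 Introduction

Differential privacy [8] limits the influence that one record can have on what an observer sees. When the records are split between two parties, each party is an observer of the other, and its whole view of the protocol must be private. Against unbounded parties this costs accuracy compared with a trusted curator [22, 11]. Against efficient parties the loss can be avoided, because oblivious transfer (OT) lets them emulate the curator [3, 23].

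Goyal, Khurana, Mironov, Pandey and Sahai [10] proved a converse. For constant $\epsilon$, a protocol that computes XOR with the curator's accuracy yields a noisy channel, and hence OT. They also treated a small range of lower accuracies, and they left AND open. Haitner, Mazor, Shaltiel and Silbak [12] later showed that accuracy $1/2+c\epsilon^2$ for XOR is enough, where $c$ is a sufficiently large constant and the advantage is noticeable.

These theorems say nothing about how much interaction the resulting OT needs, and OT is not a single assumption in this respect. There is a black-box separation between $r$-message and $(r+1)$-message OT [9], and $r$-round OT is exactly what $r$-round semi-honest multiparty computation requires [4]. In the direction from OT to privacy the cost is understood: garbled circuits [28] turn $(r-1)$-message OT into an $r$-message protocol with the curator's accuracy, the last message announcing the output. This paper is about the other direction.

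> *Does an accurate $r$-message differentially private protocol already contain an $r$-message oblivious transfer?*

To our knowledge, this was not known even for XOR at optimal accuracy. The obstacle is that the known reductions run the private protocol to completion, and only then begin the interaction that extracts OT.

### 1.1 Our Contribution

Put $\lambda=e^\epsilon$ and $\tau=\frac{\lambda-1}{\lambda+1}$. The optimal (curator's) accuracy for a non-constant Boolean function is $\alpha^*_\epsilon=(1+\tau)/2$. By [11], the best accuracies of information-theoretically private two-party protocols on one-bit inputs are

$$\alpha^{\mathsf{XOR}}_\epsilon=\frac{1+\tau^2}{2},\qquad \alpha^{\mathsf{AND}}_\epsilon=\frac{\lambda(\lambda^2+\lambda+2)}{(\lambda+1)^3}.$$

We use the model of [10]. Parties are semi-honest, they agree on the output with overwhelming probability, and privacy holds against non-uniform efficient distinguishers. Throughout, $\gamma>0$ is an arbitrary constant.

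▶ **Informal Theorem 1.** *An $r$-message $\epsilon$-private protocol for XOR with accuracy $(1+\rho)/2$, for noticeable $\rho$, implies $r$-message OT if $\rho\ge(1+\gamma)\tau^{3/2}$. It implies $(r+1)$-message OT if $\rho\ge(1+\gamma)\tau^2$.*

For every constant $\epsilon$, the first part covers the optimal protocols of [10]. As $\epsilon\to0$, it covers advantages of order $\epsilon^{3/2}$, far below the optimal order $\epsilon$. The second part gives the theorem of [12] with a single additional message and with any constant $c>1/8$. Its threshold $\tau^2$ is attained without any assumption. For example, at $\epsilon=1$ the curator has accuracy about 73.1%. Accuracy 65.8% gives OT with no extra message, and accuracy 60.7% gives OT with one.

▶ **Informal Theorem 2.** *Let $f$ be any Boolean function that depends on both parties' inputs, and let $1/\mathrm{poly}(k)\le\epsilon\le O(\log k)$. An $r$-message $\epsilon$-private protocol for $f$ with accuracy at least $\alpha^*_\epsilon-c_0\tau^8\lambda^{-4}$ implies $r$-message OT. Here $c_0>0$ is an absolute constant.*

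This answers the question of [10] about optimally accurate AND, in message-preserving form. The first two theorems use the protocol as a black box and give OT in the standard sense. The third combines the exact accuracy threshold with the exact message count, but its conclusion is weaker.

▶ **Informal Theorem 3.** *Let $\epsilon$ be constant and $f\in\{\mathsf{XOR},\mathsf{AND}\}$. An $r$-message $\epsilon$-private protocol for $f$ with accuracy at least $\alpha^f_\epsilon+\gamma$ implies a non-uniform $r$-message OT protocol that is correct and secure on an infinite set of security parameters.*

The formal statements are Theorems 12, 13 and 14. If the factor $1+\gamma$ in Informal Theorem 1 is a large enough constant, the reductions run the protocol only $\rho^{-2}\,\mathrm{polylog}(k)$ times. Section 6.1 shows that, in idealized models, $r-1$ messages do not suffice and $\Omega(\rho^{-2})$ executions are necessary. We do not prove that the exponent $3/2$ is optimal.

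### 1.2 Related Work

Information-theoretic accuracy gaps for two parties were established by McGregor et al. [22] and Goyal et al. [11]. Kairouz, Oh and Viswanath [18] showed that randomized response is optimal for one-bit inputs. Key agreement does not close these gaps in a black-box way [19, 1]. Haitner et al. [15] derived infinitely-often key agreement from private XOR. For the integer inner product, suitably accurate protocols imply key agreement [13], and more accurate ones imply OT [14].

OT from noisy channels goes back to Crépeau and Kilian [6]. Weak, unfair and elastic channels were studied in [7, 26, 27, 20, 5]. In the standard construction from a binary symmetric channel, the sender first transmits repeated bits to create erasures, the receiver then chooses, and the sender replies. Preserving the message count leaves room for only the last two of these steps.

We borrow several ideas.

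- Masking a block of samples with one secret bit is Maurer's advantage distillation [21], which is also the starting point of [12].
- Encoding a choice bit as the XOR of two bits comes from the reversal of OT [25].
- The final amplification uses the three reductions of Damgård, Kilian and Salvail [7, 26].
- Our passage from statistical to computational security adapts the simulation lemmas of [24, 17], with a calibration test in the style of [16].
- Hiding a signal by using it rarely, as in Theorem 13, is familiar from covert communication [2].
- Theorem 14 uses an almost optimal efficient forecaster, an idea from [15], and the randomized-response expansion underlying [18].

### 1.3 Technical Overview

Write bits as $\pm1$, and suppose Bob sends the last message of a private XOR protocol. He knows the output $z$ before sending it. Run the protocol on random inputs $x,y$ and omit that message. After $r-1$ messages, Alice holds $X=x$ and Bob holds $Y=yz$, with correlation $\rho$. A curious Alice predicts $Y$ with correlation at most $a=\tau$, and a curious Bob predicts $X$ with correlation at most $b=\tau$. Alice can attach extra data to message $r-1$, and Bob has message $r$ free. We therefore need a two-message OT from this correlation, although each curious party may know far more than the honest one.

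Alice can encode a random sign $\sigma$ in a block of $T$ samples by publishing every $\sigma X_t$. Honest Bob then has a signal of strength about $\rho\sqrt T$ for $\sigma$. To encode her choice $c$, she uses two blocks, with signs $\sigma$ and $c\sigma$. Bob masks one secret with the sum of the two signals and the other secret with their difference. In the mask she chose, the signals reinforce each other, and about $1/(\rho^2T)$ repetitions let her decode. In the other mask they cancel, and her remaining knowledge has strength at most about $a$. That secret is thus hidden when $\rho^2T\gg a^2$.

To learn $c$, curious Bob needs the signs of *both* blocks. His squared correlation with $c$ is about $(Tb^2)^2$ per repetition, so $c$ is hidden when $Tb^4\ll\rho^2$. Some $T$ meets both conditions when $\rho^2\gg ab^2$, which explains the exponent $3/2$. Multiplying a constant number of samples turns a factor $1+\gamma$ into the large constant that this argument needs.

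With one more message, Alice first uses blocks to raise $\rho$ to the order of $a$, and the parties then run the same protocol with their roles exchanged. The condition becomes $\rho\gg ab$.

We allow Bob's variable to be real-valued. For Informal Theorem 3 it is his almost optimal efficient forecast of $x$. We show that Alice cannot approximate this forecast if the protocol beats randomized response, and that this suffices for the same two-message protocol.

## 2 Preliminaries

**Notation.** Bits take values in $\{\pm1\}$, so XOR is multiplication. Dependence on $k$ is suppressed, and inequalities hold for all sufficiently large $k$. *Efficient* means computable by polynomial-size circuits, and *noticeable* means at least $1/\mathrm{poly}(k)$. Protocols and their numerical parameters are polynomial-time computable unless called non-uniform. Real arithmetic is done to polynomially many bits, which affects all distributions negligibly. Messages alternate between the parties. A party's *view* consists of its input, its coins and the transcript.

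▶ **Lemma 1.** *Let $u$ be a uniform bit, and let $O_1,\dots,O_n$ be independent given $u$. Put $\Sigma=\sum_t\mathbb E\big[\mathbb E[u\mid O_t]^2\big]$ and $O=(O_1,\dots,O_n)$. Then $\mathbb E\big[\mathbb E[u\mid O]^2\big]\le2\Sigma$. The laws of $O$ given $u=1$ and given $u=-1$ have statistical distance at most $\sqrt{2\Sigma}$.*

**Proof.** If an observation has posterior mean $\beta$, its two conditional laws have Bhattacharyya coefficient $\mathbb E\sqrt{1-\beta^2}$. This lies between $1-\mathbb E\beta^2$ and $1-\mathbb E\beta^2/2$. The coefficient is multiplicative over product laws, so for $O$ it is at least $1-\Sigma$. This gives the first claim. The statistical distance is $\mathbb E|\beta|$, so the second follows by Cauchy–Schwarz. ◀

### 2.1 Oblivious Transfer

The receiver has a choice bit $c$, and the sender has bits $s_1,s_{-1}$. We consider three errors, each maximized over the remaining inputs.

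- The *correctness error* is the probability that the receiver does not output $s_c$.
- The *choice error* is the distance between the sender's views for the two values of $c$.
- The *secrecy error* is the distance between the receiver's views for the two values of $s_{-c}$.

A protocol is a semi-honest OT if all three are negligible, with distance measured by efficient distinguishers. In the next lemma, distances are statistical.

▶ **Lemma 2** (after [7, 26]). *There is a compiler that makes $\mathrm{polylog}(k)$ independent parallel calls to a given procedure, sends no other messages, and has the following property. Each of the three errors that is at most $1/96$ for the procedure is negligible for the compiled protocol, regardless of the other two.*

**Proof.** Let $(e,p,q)$ be the three errors in the order listed. We use three operations.

1. Make two calls with choice $c$, splitting each secret independently into two random factors. The errors become at most $(2e,2p,q^2)$.
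2. Split $c=c_1c_2$ at random, and let the sender pick a uniform bit $u$. Use $c_1$ with secrets $(u,\,us_1s_{-1})$ and $c_2$ with secrets $(us_1,\,us_{-1})$. The two selected bits are uniform subject to having product $s_c$. Given them, changing $s_{-c}$ changes only the unselected bits. The errors become at most $(2e,p^2,2q)$.
3. Make three calls on the same inputs and take the majority. The errors become at most $(3e^2,3p,3q)$.

In the first two operations the receiver multiplies the outputs. The squares arise because the two relevant laws differ by a tensor product $\frac12(P_1-P_{-1})\otimes(Q_1-Q_{-1})$.

Applying the operations in order uses 12 calls and maps each error $\delta$ to at most $48\delta^2$. After $j$ iterations, an initial error of at most $1/96$ is at most $2^{-2^j}$. Take $j=\lceil2\log_2\log_2k\rceil$. The inputs to all calls can be chosen in advance. ◀

### 2.2 Leaky Channels

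▶ **Definition 3.** A pair $(V,G)$, with $G\in[-1,1]$, has *leakage at most $a$* if every efficient real-valued $h$ satisfies

$$\mathbb E\big[2G\,h(V)-h(V)^2\big]\le a^2+\mathsf{negl}(k).$$

A *$q$-message channel* is a $q$-message protocol without inputs whose last message is sent by Alice. Alice has view $V_A$ and outputs a bit $X$. Bob has view $V_B$ and outputs $G$ from a set $\Gamma\subset[-1,1]$ of constant size. The channel has *leakage $(a,b)$* if $(V_A,G)$ has leakage at most $a$ and $(V_B,X)$ has leakage at most $b$. It is *binary* if $G$ is a bit, which we then call $Y$.

We call the expectation above the *score* of $h$. It equals $\mathbb EG^2-\mathbb E(G-h)^2$, which has three consequences.

- The maximum score over all functions $h$ is $\mathbb E\big[\mathbb E[G\mid V]^2\big]$.
- Clipping $h$ to an interval containing the range of $G$ never lowers the score.
- Scaling $G$ by $\theta>0$ scales its leakage by $\theta$.

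In a binary channel, the predictors $\mathbb E[XY]\,X$ and $\mathbb E[XY]\,Y$ have score $\mathbb E[XY]^2$. So if $\mathbb E[XY]$ is noticeable, then

$$\mathbb E[XY]\le2\min(a,b).\tag{1}$$

▶ **Lemma 4** (Transfer). *Let $(V,G)$ have leakage at most $a$, with $G$ in a set $\Gamma$ of constant size. Let $n,P$ be polynomials. Fix a constant number of efficient randomized $[-3,3]$-valued functions $F_j$ of $n$ independent copies of $(V,G)$. Then there is $\tilde G\in\Gamma$, jointly distributed with $V$, such that*

$$\mathbb E\big[\mathbb E[\tilde G\mid V]^2\big]\le a^2+1/P,$$

*and using independent copies of $(V,\tilde G)$ instead changes each $\mathbb EF_j$ by at most $1/P$.*

**Proof.** Let $\delta=1/(3nP)$. We maintain a map $\kappa$ from views to probability vectors on $\Gamma$, initially uniform. Let $\tilde G\sim\kappa(V)$, and let $h(V)$ be its conditional mean. A *test* $d(V,g)\in[-1,1]$ is either $-g\,h(V)$, or a function $\pm F_j/3$ with its coins and all but one copy hardwired.

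While some test has $\mathbb E\,d(V,G)-\mathbb E\,d(V,\tilde G)>\delta$, replace $\kappa(V)$ by the Euclidean projection of $\kappa(V)+\frac{\delta}{|\Gamma|}d(V,\cdot)$ onto the simplex. Let $e_G$ be the indicator vector of $G$. The potential $\mathbb E\|e_G-\kappa(V)\|_2^2$ starts at most 2. Expanding the square shows that each update lowers it by at least $\delta^2/|\Gamma|$, and by at least half of that after rounding. So there are polynomially many updates. Each appends a circuit of a fixed polynomial size, and the final $h$ is efficient.

At termination, a hybrid argument bounds the change in $\mathbb EF_j$ by $3n\delta=1/P$. Also $\mathbb E[h^2-Gh]\le\delta$, whence

$$\mathbb Eh^2\le\mathbb E[2Gh-h^2]+2\delta\le a^2+1/P.$$

This is the required bound. ◀

▶ **Lemma 5** (Products). *Let $\ell$ be a constant. Run $\ell$ copies of a channel with leakage $(a,b)$ in parallel, and let each party multiply its outputs. The new channel has correlation $\mathbb E[XG]^\ell$ and leakage $(a^\ell,b^\ell)$.*

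**Proof.** Expectations and posterior means multiply over independent copies. Apply Lemma 4 to the score of any efficient $[-1,1]$-valued predictor for Alice. This score is at most $(a^2+1/P)^\ell+1/P$ for every polynomial $P$. The same argument applies to Bob. ◀

### 2.3 Differential Privacy

▶ **Definition 6** ([23]). A protocol is *$\epsilon$-IND-CDP* if, for every efficient $D$, every $x$, and all $y,y'$ at Hamming distance one,

$$\Pr[D(\mathsf{view}_A(x,y))=1]\le e^\epsilon\Pr[D(\mathsf{view}_A(x,y'))=1]+\mathsf{negl}(k),$$

and the symmetric condition holds for Bob's view.

Our protocols have $r\ge2$ messages, and Bob is the party who sends the last one. His output is $z$, and Alice's output equals $z$ except with negligible probability. The *accuracy* for $f$ is $\min_{x,y}\Pr[z=f(x,y)]$.

The *truncated protocol* omits the last message. In it, Bob can still compute $z$, and Alice's view is part of her full view.

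▶ **Lemma 7.** *Let $u$ be a uniform bit. Suppose the laws of $V$ given $u=1$ and given $u=-1$ satisfy the inequality of Definition 6 in both directions, with ratio $\lambda$. Let $\tau=\frac{\lambda-1}{\lambda+1}$. Then every efficient $[0,1]$-valued $t$ satisfies*

$$\mathbb E[(\tau\pm u)\,t(V)]\ge-\mathsf{negl}(k),\tag{2}$$

*and $(V,u)$ has leakage at most $\tau$.*

**Proof.** Put $P_\pm=\mathbb E[t\mid u=\pm1]$. The left side of (2) is $\frac{1-\tau}{2}(\lambda P_\pm-P_\mp)$, which proves (2). Now let $h$ be efficient and $[-1,1]$-valued. Applying (2) to its positive and negative parts gives $\mathbb E[uh]\le\tau\,\mathbb E|h|+\mathsf{negl}(k)$. Finally, $2\tau|h|-h^2\le\tau^2$. ◀

## 3 Oblivious Transfer Reduces to Leaky Channels with One More Message

▶ **Theorem 8.** *Let $\eta=10^{-8}$. Consider a $q$-message channel with leakage $(a,b)$, and put $w=\mathrm{Var}\big(\sqrt{1-G^2}\big)$. Suppose that $\rho$ is noticeable and that*

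$$\rho\le\mathbb E[XG]\le v\le\tfrac14,\qquad \mathbb EG^2\le v,\qquad b^2\le\eta\rho,\qquad v(a^2+w)\le\eta\rho^2.$$

*Then there is a $(q+1)$-message OT protocol with Alice as the receiver. It runs the channel $v\rho^{-2}\,\mathrm{polylog}(k)$ times.*

**Proof.** We first describe the basic encoding. A *block of length $T$ with sign $\sigma$* consists of $T$ fresh executions of the channel, for which Alice publishes $M_t=\sigma X_t$. Bob computes the unit complex number

$$\Omega=\prod_{t=1}^T\Big(\sqrt{1-G_t^2}+\mathrm iM_tG_t\Big).$$

Put $\omega_t=\sqrt{1-G_t^2}+\mathrm iX_tG_t$ and $\phi=\mathbb E\omega_t$. Conjugation is inversion on the unit circle, so $\Omega=(\prod_t\omega_t)^\sigma$.

▶ **Claim 9.** *The following hold for any channel.*

1. *$|\mathrm{Im}\,\phi^N|\le N|\mathbb E[XG]|$ for every $N\ge1$. If $N\,\mathbb EG^2\le\frac12$ and $0<N\,\mathbb E[XG]\le\frac12$, then also $\mathrm{Im}\,\phi^N\ge N\,\mathbb E[XG]/4$.*
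2. *Suppose $\mathbb E\big[\mathbb E[G\mid V_A]^2\big]\le a^2$. Let $U$ be a product of $N$ factors $\omega_t$ or $\bar\omega_t$ from distinct executions. Then the conditional mean of $U$ given Alice's views has variance at most $N(a^2+w)$.*
3. *Suppose $\mathbb E\big[\mathbb E[X\mid V_B]^2\big]\le b^2$, and let $\sigma$ be uniform. Then the posterior mean of $\sigma$ given Bob's view of a block has second moment at most $2Tb^2$.*

**Proof.** (1) Write $\phi=|\phi|e^{\mathrm i\alpha}$ and $\mu=\mathrm{Im}\,\phi=\mathbb E[XG]$. The upper bound follows from $|\phi|\le1$ and $|\sin N\alpha|\le N|\sin\alpha|$.

For the lower bound, $\mathrm{Re}\,\phi\ge1-\mathbb EG^2\ge1-\frac1{2N}$. Hence $|\phi|^N\ge\frac12$ and $\mu\le\sin\alpha\le\alpha\le\tan\alpha\le2\mu$. Thus $N\alpha\le1$, and $\sin N\alpha\ge N\alpha/2\ge N\mu/2$.

(2) Let $u_t=\mathbb E[\omega_t\mid V_{A,t}]$. Its real part has variance at most $w$. Its imaginary part is $X_t\,\mathbb E[G_t\mid V_{A,t}]$, which has variance at most $a^2$. So $s:=\mathbb E|u_t-\phi|^2\le a^2+w$. The conditional mean of $U$ is a product of independent factors $u_t$ or $\bar u_t$. Its variance is $(|\phi|^2+s)^N-|\phi|^{2N}$. This is at most $Ns$, because $|\phi|^2+s=\mathbb E|u_t|^2\le1$.

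(3) The pairs $(V_{B,t},M_t)$ are independent given $\sigma$. The posterior mean of $\sigma$ given one pair is $M_t\,\mathbb E[X_t\mid V_{B,t}]$. Apply Lemma 1. ◀

Set $T=\lfloor1/(4v)\rfloor$ and $m=\lceil40/(T\rho)^2\rceil$. Then $T\ge1/(8v)$ and $m\le41/(T\rho)^2$. Our OT protocol is the procedure of Figure 1, compiled by Lemma 2.

> Alice has input $c$, and Bob has inputs $s_1,s_{-1}$.
>
> 1. For each $d\in\{\pm1\}$ and $j\in[m]$, Alice picks a uniform bit $\sigma_{dj}$. The parties run two blocks of length $T$, with signs $\sigma_{dj}$ and $c\,\sigma_{dj}$. Bob obtains $\Omega_{dj}$ and $\Omega'_{dj}$.
> 2. For each $d,j$, Bob samples a bit $B_{dj}$ with mean $\mathrm{Im}\big(\Omega_{dj}(\Omega'_{dj})^d\big)$ and sends $R_{dj}=s_dB_{dj}$.
> 3. Alice outputs the sign of $\sum_j\sigma_{cj}R_{cj}$.
>
> **Figure 1** Oblivious transfer with small constant errors.

**Messages and executions.** All executions run in parallel. Alice receives nothing after message $q-1$ of the channel, so she can attach all the $M_t$ to message $q$. Step 2 is message $q+1$. The procedure uses $4mT=O(v/\rho^2)$ executions.

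**Correctness.** Let $\omega_t$ and $\omega'_t$ belong to the two blocks of the pair $(d,j)$. Given the channel executions and $\sigma_{dj}$, the bit $\sigma_{dj}B_{dj}$ has mean

$$\mathrm{Im}\Big(\prod_t\omega_t\cdot\prod_t(\omega'_t)^{cd}\Big).\tag{3}$$

For $d=c$, the expectation of (3) is $\mathrm{Im}\,\phi^{2T}$. Since $2Tv\le\frac12$, Claim 9(1) shows that this is at least $T\rho/2$. By Hoeffding's inequality, the correctness error is at most $\exp(-mT^2\rho^2/8)\le e^{-5}<1/96$.

We prove the two privacy properties under statistical hypotheses first, leaving a factor of two to spare.

**Sender security.** Assume $\mathbb E\big[\mathbb E[G\mid V_A]^2\big]\le a^2$ and $v(a^2+w)\le2\eta\rho^2$. Only the pairs with $d=-c$ involve $s_{-c}$, and they are independent of the other pairs.

For such a pair, the product inside (3) has expectation $\phi^T\bar\phi^T$, which is real. By Claim 9(2), the mean of $B_{dj}$ given Alice's channel views and $\sigma_{dj}$ therefore has second moment at most $2T(a^2+w)$.

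Take $s_{-c}$ uniform. Once Alice receives $R_{dj}$, the posterior mean of $s_{-c}$ from this pair is $R_{dj}$ times that conditional mean. Lemma 1, applied to the $m$ pairs, bounds the secrecy error by

$$\sqrt{4mT(a^2+w)}\le\sqrt{1312\,v(a^2+w)/\rho^2}\le\sqrt{2624\,\eta}<1/96.$$

**Receiver security.** Assume $\mathbb E\big[\mathbb E[X\mid V_B]^2\big]\le b^2\le2\eta\rho$, and take $c$ uniform. The two signs of one pair are then independent uniform bits whose product is $c$. So the posterior mean of $c$ from that pair is a product of two independent posterior means. By Claim 9(3), its second moment is at most $4T^2b^4$.

The $2m$ pairs are independent given $c$, and the rest of Bob's view is generated from them and his own input. Lemma 1 bounds the choice error by

$$\sqrt{16mT^2b^4}\le\sqrt{656}\;b^2/\rho<1/96.$$

**Computational security.** By Lemma 2, the compiled protocol has negligible correctness error. For fixed inputs, Alice's view of it is an efficient randomized function of polynomially many independent copies of $(V_A,G)$.

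Suppose an efficient distinguisher has advantage $1/P_0$ against secrecy for infinitely many $k$, where $P_0$ is a polynomial. Apply Lemma 4 to its outputs on the two inputs in question, and to the functions $G^2$ and $\sqrt{1-G^2}$. For a large enough polynomial $P$, replacing $G$ by $\tilde G$ leaves an advantage of at least $1/(2P_0)$, and changes $w$ by $O(1/P)$. As $\rho$ is noticeable, $(V_A,\tilde G)$ meets the statistical hypotheses of the sender-security paragraph. By Lemma 2, the two views are then negligibly far apart, a contradiction.

Applying the same argument to $(V_B,X)$ proves receiver security. ◀

The proof is unchanged if the channel and its parameters are non-uniform and $k$ ranges over an infinite set. The OT protocol is then non-uniform, and is correct and secure on that set.

Let $C_1=4\eta^{-3/2}$ and $C_2=1600\,C_1$.

▶ **Corollary 10.** *Consider a binary $q$-message channel with leakage $(a,b)$ and $\mathbb E[XY]\ge\rho$, where $\rho$ is noticeable. If $\rho^2\ge C_1ab^2$, there is a $(q+1)$-message OT protocol that runs the channel $\rho^{-2}\,\mathrm{polylog}(k)$ times.*

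**Proof.** Let $\theta=b^2/(\eta\rho)$. By (1), $a\ge\rho/2$, so $b^2\le2\rho/C_1$ and $\theta\le\frac12$. Again by (1), $\theta\ge\mathbb E[XY]^2/(4\eta\rho)\ge\mathbb E[XY]$.

Let Bob output $G=\theta Y$. This channel has leakage $(\theta a,b)$ and $w=0$. Apply Theorem 8 with $v=\theta^2$ and with $\theta\rho$ in place of $\rho$. We have $\theta\rho\le\mathbb E[XG]\le v\le\frac14$ and $b^2=\eta\theta\rho$. The remaining condition, $\theta^4a^2\le\eta\theta^2\rho^2$, is equivalent to $ab^2\le\eta^{3/2}\rho^2$. ◀

▶ **Corollary 11.** *Consider a binary $q$-message channel with leakage $(a,b)$ and $\mathbb E[XY]\ge\rho$, where $\rho$ is noticeable. If $\rho\ge C_2ab$, there is a $(q+2)$-message OT protocol that runs the channel $\rho^{-2}\,\mathrm{polylog}(k)$ times.*

**Proof.** We first arrange that $\mathbb E[XY]\le2\rho$. The first speaker simulates $O(\rho^{-2}\log^2k)$ executions locally, obtaining an estimate $e$ within $\rho/4$ of $\mathbb E[XY]$ except with negligible probability. It attaches $\hat\rho=\max(\rho,\,e-\rho/4)$ to the first message. Then $\rho\le\hat\rho\le\mathbb E[XY]\le2\hat\rho$. The analysis below holds for every sequence of such values, including the worst one for each $k$. So we fix $\hat\rho$ and rename it $\rho$.

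By (1), $\rho/2\le a\le2/C_2$. Put $\theta=\rho/(4a)\le\frac12$ and $T=\lfloor1/(2\theta^2)\rfloor\ge1/(4\theta^2)$. We define a new binary $q$-message channel. The parties run one block of length $T$, with $G=\theta Y$ and a uniform sign $\sigma$. Alice outputs $\sigma$, and Bob outputs a bit $B$ with mean $\mathrm{Im}\,\Omega$.

Here $T\,\mathbb EG^2\le\frac12$ and $T\,\mathbb E[XG]\le\rho/\theta=4a\le\frac12$. Claim 9 gives the following bounds.

- The correlation is $\mathbb E[\sigma B]=\mathrm{Im}\,\phi^T$, which lies between $a/4$ and $4a$.
- The squared leakage to Alice is at most $(4a)^2+T\theta^2a^2\le17a^2$.
- The squared leakage to Bob is at most $2Tb^2\le(4ab/\rho)^2\le(4/C_2)^2$.

The last two bounds pass to efficient predictors by Lemma 4, applied to the predictor's score and, on Alice's side, also to $XY$.

Append an empty message from Bob and exchange the parties' names. The result is a $(q+1)$-message channel with correlation at least $a/4$ and leakage $(4/C_2,\,5a)$. Since $(a/4)^2=C_1(4/C_2)(5a)^2$, Corollary 10 applies. The number of executions of the original channel is $Ta^{-2}\,\mathrm{polylog}(k)=\rho^{-2}\,\mathrm{polylog}(k)$. ◀

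## 4 Oblivious Transfer Reduces to Two-Party IND-CDP for XOR

▶ **Theorem 12.** *Let $\pi$ be an $r$-message $\epsilon$-IND-CDP protocol for XOR with accuracy at least $(1+\rho)/2$. Here $\epsilon$ and $\rho$ may depend on $k$, and $\rho$ is noticeable. Let $\gamma>0$ be a constant.*

1. *If $\rho\ge(1+\gamma)\tau^{3/2}$, there is an $r$-message semi-honest OT protocol.*
2. *If $\rho\ge(1+\gamma)\tau^2$, there is an $(r+1)$-message semi-honest OT protocol.*

*If $1+\gamma\ge C_2$, these protocols run $\pi$ only $\rho^{-2}\,\mathrm{polylog}(k)$ times.*

**Proof.** Run the truncated protocol on uniform bits $x,y$, with outputs $X=x$ and $Y=yz$. This is a binary $(r-1)$-message channel with $\mathbb E[XY]=\mathbb E[xyz]\ge\rho$.

By Lemma 7, the leakage to Bob is at most $\tau$. Given a $[-1,1]$-valued predictor of $Y$ from Alice's truncated view, multiply it by her output in the full protocol. The result predicts $y$ from her full view, and by agreement it has the same score up to a negligible term. So the leakage to Alice is also at most $\tau$.

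Let $\ell$ be the least integer with $(1+\gamma)^\ell\ge C_2$. Lemma 5 gives an $(r-1)$-message channel with correlation at least $\rho^\ell$, which is noticeable, and leakage $(\tau^\ell,\tau^\ell)$. In the first case $\rho^{2\ell}\ge C_1\tau^{3\ell}$, and Corollary 10 applies. In the second case $\rho^\ell\ge C_2\tau^{2\ell}$, and Corollary 11 applies. If $1+\gamma\ge C_2$, then $\ell=1$. ◀

By restricting the inputs, the theorem extends to every Boolean function with an XOR embedded on adjacent inputs.

## 5 Oblivious Transfer Reduces to Two-Party IND-CDP for General Boolean Functions

Call a Boolean function *non-trivial* if it depends on both parties' inputs. Every such function restricts, on some adjacent pair of inputs for each party, to XOR or AND up to relabelling (see [10]).

To see this, suppose that every such $2\times2$ restriction depends on at most one party. If $f(x,y)\ne f(x',y)$ for adjacent $x,x'$, then changing $y$ one bit at a time shows that rows $x$ and $x'$ are constant. So there are constant rows of both values. Likewise there is a constant column, which is impossible.

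In both XOR and AND, we can label the restriction so that

$$f(1,1)=1,\qquad f(1,-1)=f(-1,1)=-1.\tag{4}$$

### 5.1 Nearly Optimal Accuracy

▶ **Theorem 13.** *Let $c_0=2^{-17}C_1^{-2}$, and suppose that $\xi=c_0\tau^8\lambda^{-4}$ is noticeable. If a non-trivial Boolean function has an $r$-message $\epsilon$-IND-CDP protocol with accuracy at least $\alpha^*_\epsilon-\xi$, then there is an $r$-message semi-honest OT protocol.*

**Proof.** Restrict the function as in (4). Let $y$ be uniform, and put

$$H=\tfrac12(\tau+y)\,\mathbf 1[z=-1]\in[-1,1],\qquad h_x=\mathbb E[H\mid x].$$

Accuracy on the inputs $(1,1)$ and $(1,-1)$ gives

$$h_1\le\tfrac14\Big[(1+\tau)\big(\tfrac{1-\tau}2+\xi\big)-(1-\tau)\big(\tfrac{1+\tau}2-\xi\big)\Big]=\xi/2.$$

Two applications of privacy, together with agreement, give

$$\Pr[z=1\mid x=y=-1]\ge\lambda^{-2}\big(\tfrac{1+\tau}2-\xi\big)-\mathsf{negl}(k).$$

Combining this with accuracy on $(-1,1)$ and with $\lambda=\frac{1+\tau}{1-\tau}$, we obtain

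$$h_{-1}\ge\frac14\Big[\frac{(1+\tau)^2}2-(1-\tau)+\frac{(1-\tau)^3}{2(1+\tau)}\Big]-\frac\xi2-\mathsf{negl}(k)=\frac{\tau^2}{1+\tau}-\frac\xi2-\mathsf{negl}(k).$$

Since $\xi\le\tau^2/4$, it follows that $h_{-1}-h_1\ge\tau^2/8$.

We now define a binary $(r-1)$-message channel. Alice picks a uniform bit $X$, which is her output. If $X=1$, she uses input $x=1$. If $X=-1$, she uses $x=-1$ with probability $\xi$, and $x=1$ otherwise. The parties run the truncated protocol, and Bob outputs a bit $Y$ with mean $-H$. Then

$$\mathbb E[XY]=\tfrac\xi2(h_{-1}-h_1)\ge\xi\tau^2/16=:\rho.$$

*Leakage to Alice.* Let $g$ be an efficient $[-1,1]$-valued function of her view. Fix her initial coins to any value that gives $x=1$. Apply (2) to her full view with $t=\frac12(1+g)\,\mathbf 1[z=-1]$, using her own output for $z$. This gives $\mathbb E[H(1+g)]\ge-\mathsf{negl}(k)$, so $\mathbb E[Yg]\le h_1+\mathsf{negl}(k)$ under this conditioning. The event $x=-1$ has probability $\xi/2$. Hence the score of $g$ is at most $2\,\mathbb E[Yg]\le2\xi+\mathsf{negl}(k)$, and we may take $a=\sqrt{2\xi}$.

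*Leakage to Bob.* Suppose an efficient test accepts his view with probability $P_x$ when Alice uses $x$. Given $X=1$ it accepts with probability $P_1$, and given $X=-1$ with probability $(1-\xi)P_1+\xi P_{-1}$. By privacy, these are within a factor $1+2\xi\lambda$ of each other, up to a negligible term. By Lemma 7, we may take $b=\xi\lambda$.

The condition $\rho^2\ge C_1ab^2$ now reads $\tau^4\ge256\,C_1\lambda^2\sqrt{2\xi}$. It holds by the choice of $c_0$, and Corollary 10 completes the proof. ◀

### 5.2 Accuracy Above the Information-Theoretic Bound

▶ **Theorem 14.** *Let $\epsilon,\gamma>0$ be constants, and let $f\in\{\mathsf{XOR},\mathsf{AND}\}$. Suppose $f$ has an $r$-message $\epsilon$-IND-CDP protocol with accuracy at least $\alpha^f_\epsilon+\gamma$. Then there is a non-uniform $r$-message semi-honest OT protocol that is correct and secure on an infinite set $K$ of security parameters.*

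**Proof.** Run the truncated protocol on uniform bits $x,y$. We fix constants in the following order. Let $\zeta=\gamma\tau^2/16$ and $L=4/\eta$. Choose $\ell$ so large that

$$4L^2\big((1-4\zeta^2)^\ell+L^2\tau^{2\ell}\big)\le\eta,\tag{5}$$

and let $\delta=\zeta^2/(4\ell)$.

▶ **Claim 15.** *After possibly negating $x$ or $y$, there is a bit $z_0$ such that $H=\frac12(\tau+y)\,\mathbf 1[z=z_0]$ satisfies $\mathbb E[(\tau+x)H]\le-4\zeta$. These choices may depend on $k$.*

**Proof.** For bits $i,j,z_0$, put

$$W_{ij}(z_0)=\mathbb E\big[(1+ix/\tau)(1+jy/\tau)\,\mathbf 1[z=z_0]\big].$$

Then $W_{ij}(1)+W_{ij}(-1)=1$. The identity $\frac12\sum_i(1+\tau ix')(1+ix/\tau)=1+xx'$ gives

$$\Pr[z=z_0\mid x,y]=\sum_{i,j}\frac{1+\tau ix}2\cdot\frac{1+\tau jy}2\cdot W_{ij}(z_0).$$

Suppose that every $W_{ij}(z_0)$ is at least $-\gamma/2$. Consider the protocol in which the parties publish randomized responses $i,j$ for $x,y$, and then publicly output 1 with probability $W_{ij}(1)$, clipped to $[0,1]$. It is information-theoretically $\epsilon$-private, and its accuracy is at least $\alpha^f_\epsilon+\gamma/2$. This contradicts the optimality of $\alpha^f_\epsilon$.

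So some $W_{ij}(z_0)$ is below $-\gamma/2$. Rename $ix$ and $jy$ as $x$ and $y$. Then $\mathbb E[(\tau+x)H]=\tau^2W_{ij}(z_0)/2\le-4\zeta$. ◀

From here on we use only this inequality, privacy and agreement. For a function $p$ of Bob's view, write $S(p)=\mathbb E[2xp-p^2]$.

▶ **Claim 16.** *There are an infinite set $K$ and an efficient $p$, taking a constant number of values in $[-\tau,\tau]$, such that every efficient $p'$ has $S(p')\le S(p)+\delta^2$ for all large $k\in K$.*

**Proof.** We may clip $p'$ to $[-1,1]$. Clipping it further to $[-\tau,\tau]$ lowers its score only negligibly. Indeed, where $p'>\tau$ the pointwise loss is

$$(p'-\tau)(2x-p'-\tau)\le-2(\tau-x)(p'-\tau),$$

and (2) applies with $t=\max(p'-\tau,0)$. The other side is symmetric.

Let $\Phi_k(e)$ be the largest score of a $[-\tau,\tau]$-valued circuit of size $k^e$. By a diagonal argument, there is an infinite $K$ along which $\Phi_k(e)$ converges for every integer $e$. The limits $\Phi(e)$ are nondecreasing and at most 1. Choose $e$ with $\Phi(e)\ge\sup\Phi-\delta^2/4$. Take an optimal circuit of size $k^e$, and round its output toward zero to a multiple of $\delta^2/16$. Call the result $p$.

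Rounding costs at most $\delta^2/4$, so $S(p)\ge\sup\Phi-3\delta^2/4$ for large $k\in K$. Every efficient $p'$ has $S(p')\le\sup\Phi+\delta^2/4$ for large $k\in K$. ◀

Now let $k\in K$, and put $u=\mathbb Ep^2\le\tau^2$. Consider the $(r-1)$-message channel in which Alice outputs $x$ and Bob outputs $p$.

▶ **Claim 17.** *We have $u\ge4\zeta^2$ and $|\mathbb E[xp]-u|\le\delta$. The channel has leakage $(a_0,b_0)$, where $a_0^2=u(1-4\zeta^2)$ and $b_0^2=u+3\delta$.*

**Proof.** Let $t$ be an efficient $[-1,1]$-valued function of Bob's view. Then $S(p\pm\delta t)-S(p)\ge\pm2\delta\,\mathbb E[(x-p)t]-\delta^2$. By Claim 16,

$$|\mathbb E[(x-p)t]|\le\delta.\tag{6}$$

Taking $t=p$ gives $|\mathbb E[xp]-u|\le\delta$. Hence every efficient predictor of $x$ has score at most $S(p)+\delta^2\le u+3\delta$.

Taking $t=H$ in (6) and using Claim 15 gives $\mathbb E[(\tau+p)H]\le-3\zeta$. Now let $g$ be an efficient predictor of $p$ from Alice's view, clipped to $[-\tau,\tau]$. Apply (2) to her full view with $t=\frac12(\tau+g)\,\mathbf 1[z=z_0]$. This gives $\mathbb E[(\tau+g)H]\ge-\mathsf{negl}(k)$.

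Since $|H|\le1$, these two inequalities imply $\mathbb E|p-g|\ge2\zeta$, and so $\mathbb E(p-g)^2\ge4\zeta^2$. The case $g=0$ shows that $u\ge4\zeta^2$. In general, the score of $g$ is at most $u-4\zeta^2\le u(1-4\zeta^2)$. ◀

Take the $\ell$-fold product of this channel, and let Bob multiply his output by $L$. Call the outputs $X$ and $G$. By (5), $|G|\le L\tau^\ell\le\frac12$. Put

$$v=\mathbb EG^2=L^2u^\ell\le\tfrac14,\qquad\rho=Lu^\ell/2.$$

The number $\rho$ is bounded below by a positive constant. Since $\delta\le u/(16\ell)$, Claim 17 and Lemma 5 give

$$\rho\le\mathbb E[XG]\le2Lu^\ell\le v,\qquad b^2\le2u^\ell=\eta\rho,\qquad a^2=v(1-4\zeta^2)^\ell.$$

Also $w\le\mathbb E\big(1-\sqrt{1-G^2}\big)^2\le\mathbb EG^4\le L^2\tau^{2\ell}v$. As $v=2L\rho$, inequality (5) yields $v(a^2+w)\le\eta\rho^2$. Theorem 8, applied on $K$, gives an $r$-message OT protocol. ◀

By restriction, Theorem 14 applies to every non-trivial Boolean function, with the threshold of the XOR or AND that it embeds.

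## 6 Conclusion and Open Problems

### 6.1 Limits of Such Reductions

The reductions behind Theorem 12 use only the parties' outputs and the distributions of their views. They therefore remain valid for protocols that use an ideal resource, and they give statistical security when the privacy is statistical. Reductions with this property have two limitations.

▶ **Proposition 18.** *Consider $r\ge2$ alternating message slots, of which Bob has the last. In slot $r-1$ only, Alice may also send bits through independent binary symmetric channels with flip probability $(1-\tau)/2$. In this model XOR has a statistically $\epsilon$-private protocol with accuracy $\alpha^*_\epsilon$, but no statistically secure OT protocol ends by slot $r-1$.*

**Proof.** For XOR, Alice sends $x$ through the noisy channel. Bob receives $\tilde x$ and announces $z=y\tilde x$. Each party sees exactly a randomized response for the other's input.

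Suppose an OT protocol ends by slot $r-1$, and let $t$ be the transcript of the first $r-2$ slots. For fixed inputs and given $t$, the parties' coins are independent, and the law of the sender's coins does not depend on $c$. The receiver's output depends only on its input and coins, on $t$, and, if the receiver is Bob, on what he receives in slot $r-1$. That data is generated from the sender's state and fresh noise.

A receiver with $c=1$ can therefore resample its coins conditioned on $t$ and $c=-1$, and compute the corresponding output. The laws of $t$ under the two choices differ by at most the choice error. So this output is $s_{-1}$, except with probability at most the sum of the choice and correctness errors. This contradicts secrecy. ◀

▶ **Proposition 19.** *Consider the ideal functionality that gives both parties $xyE$, where $E$ is a fresh bit with mean $\rho\le\tau$. Any statistically secure OT protocol based on it makes $\Omega(\rho^{-2})$ calls.*

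**Proof.** Suppose the protocol makes at most $n$ calls. Replace each $E$ by a uniform bit. The relative entropy per call is at most $\rho^2$, so by Pinsker's inequality the whole execution changes by at most $\rho\sqrt{n/2}$ in statistical distance. The functionality is now a public coin. The resampling attack above, applied to the entire transcript, shows that one of the three errors is then at least $1/5$. Hence $\rho\sqrt n=\Omega(1)$. ◀

### 6.2 Open Problems

**The exponent 3/2.** For XOR with advantage between $\tau^2$ and $\tau^{3/2}$, we obtain standard OT with one extra message. With no extra message we obtain only non-uniform, infinitely-often OT, and only for constant parameters. Is there a black-box message-preserving reduction in this range, or is $\rho^2\approx ab^2$ a barrier for two-message extraction?

**Smaller gaps.** Theorem 12 needs a constant multiplicative gap, because the product of $\ell$ samples has correlation only $\rho^\ell$. We do not know whether a constant number of extra messages suffices when $\rho-\tau^2$ is merely noticeable.

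**Long outputs.** It would be interesting to have message-preserving reductions for numerical functions, such as the inner product in the accuracy regime of [14].

## References

1. V. Arora, E. Chung, Z. Li, and T. Tan. Separating key agreement and computational differential privacy. arXiv:2304.07239, 2023.
2. B. Bash, D. Goeckel, and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.*, 2013.
3. A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*, 2008.
4. F. Benhamouda and H. Lin. k-round multiparty computation from k-round oblivious transfer via garbled interactive circuits. In *EUROCRYPT*, 2018.
5. I. Cascudo, I. Damgård, F. Lacerda, and S. Ranellucci. Oblivious transfer from any non-trivial elastic noisy channel via secret key agreement. In *TCC*, 2016.
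6. C. Crépeau and J. Kilian. Achieving oblivious transfer using weakened security assumptions. In *FOCS*, 1988.
7. I. Damgård, J. Kilian, and L. Salvail. On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions. In *EUROCRYPT*, 1999.
8. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.
9. Y. Gertner, S. Kannan, T. Malkin, O. Reingold, and M. Viswanathan. The relationship between public key encryption and oblivious transfer. In *FOCS*, 2000.
10. V. Goyal, D. Khurana, I. Mironov, O. Pandey, and A. Sahai. Do distributed differentially-private protocols require oblivious transfer? In *ICALP*, 2016.
11. V. Goyal, I. Mironov, O. Pandey, and A. Sahai. Accuracy-privacy tradeoffs for two-party differentially private protocols. In *CRYPTO*, 2013.
12. I. Haitner, N. Mazor, R. Shaltiel, and J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. In *TCC*, 2019. arXiv:2105.00770.
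13. I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. In *STOC*, 2022.
14. I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, and C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629, 2025.
15. I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. In *FOCS*, 2018.
16. Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.
17. D. Jetchev and K. Pietrzak. How to fake auxiliary input. In *TCC*, 2014.
18. P. Kairouz, S. Oh, and P. Viswanath. Secure multi-party differential privacy. In *NIPS*, 2015.
19. D. Khurana, H. Maji, and A. Sahai. Black-box separations for differentially private protocols. In *ASIACRYPT*, 2014.
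20. D. Khurana, H. Maji, and A. Sahai. Secure computation from elastic noisy channels. In *EUROCRYPT*, 2016.
21. U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.
22. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.
23. I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. In *CRYPTO*, 2009.
24. L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.
25. S. Wolf and J. Wullschleger. Oblivious transfer is symmetric. In *EUROCRYPT*, 2006.
26. J. Wullschleger. Oblivious-transfer amplification. In *EUROCRYPT*, 2007.
27. J. Wullschleger. Oblivious transfer from weak noisy channels. In *TCC*, 2009.
28. A. Yao. How to generate and exchange secrets. In *FOCS*, 1986.
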